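\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,cite,hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assumption}[thm]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Thompson Sampling for Learning Linear Quadratic Regulators\\ with Regret within a Constant Factor of Optimal for Every Prior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
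\maketitle

\begin{abstract}
We propose an approximate Thompson sampling algorithm for linear quadratic regulators (LQR) that competes with the Bayes-optimal policy. For every prior on an admissible set of systems and every horizon $T$, its Bayesian regret is at most $C\max\{\Reg^*(T),1\}$. Here $\Reg^*(T)$ is the smallest regret of any policy for that prior and horizon, and $C$ depends on neither. The guarantee holds for positive definite costs and smooth sub-Gaussian noise, including all finite Gaussian mixtures. For arbitrary nondegenerate sub-Gaussian noise, the same algorithm has $O(\sqrt T)$ regret, which removes the log-concavity assumptions from the theorem of Kim, Kim, Park and Yang. The algorithm excites the input with variance equal to the posterior variance of the optimal gain. It needs neither the horizon nor a stabilizing controller. Without excitation, Thompson sampling can exceed the optimal regret by a factor of order $\sqrt T/\log T$.
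\end{abstract}

\section{Introduction}

A controller acting on an unknown system must decide how much performance to give up in exchange for information. Once a prior and a horizon are fixed, this exploration--exploitation problem has an exact solution: the Bayes-optimal, or \emph{dual}, controller~\cite{feldbaum}. Computing it requires dynamic programming over posterior distributions, which is impractical even for small linear systems~\cite{wittenmark}. \emph{Thompson sampling} (TS)~\cite{thompson} avoids this planning step by drawing a model from the posterior and acting optimally for the draw.

For LQR problems, TS is usually justified by a Bayesian regret bound of order $\sqrt T$. This order is the best possible for the hardest priors, but it can be far from optimal for the prior at hand. If some matrix entries are known, or if the plant is one of finitely many candidates, the optimal regret may be logarithmic or bounded. We therefore ask whether one sampling rule can match the dual controller, up to a constant, for all priors at once. We show that TS does so when it is combined with a suitable excitation signal.

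\subsection{Related work}

We group the relevant literature by method.

\textbf{Certainty equivalence (CE)}: CE with input perturbation attains regret $\tilde O(\sqrt T)$~\cite{mania,simchowitz,jedra}, and $O(\sqrt T)$ in probability~\cite{wang}. This order cannot be improved for fully unknown systems with Gaussian noise~\cite{simchowitz,ziemann}. Polylogarithmic regret is possible under structural assumptions~\cite{cassel,faradonbeh,jedra,vignola}. For affine families, Liu~\cite{liu} recently determined when the local minimax regret is bounded, logarithmic or of order $\sqrt T$. In these works, the exploration schedule is chosen for the regime under study.

\textbf{Optimism in the face of uncertainty (OFU)}: Optimistic methods attain $\tilde O(\sqrt T)$ regret~\cite{abbasi} and have efficient implementations~\cite{cohen,bartos}. These guarantees concern the worst case.

\textbf{Thompson sampling (TS)}: Under Gaussian noise, $\tilde O(\sqrt T)$ bounds are known for the Bayesian regret~\cite{ouyang} and for the frequentist regret~\cite{abeille,kargin}. The earlier guarantee closest in type to ours concerns bandits. Guha and Munagala~\cite{guha} showed that, with two arms, TS plays the worse arm at most twice as often in expectation as the optimal policy. We know of no such comparison for LQR.

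\textbf{Comparison with~\cite{kim}:} Our starting point is the $O(\sqrt T)$ Bayesian regret bound of Kim, Kim, Park and Yang~\cite[Theorem 5.2]{kim}. From that work we take the combination of approximate sampling, an admissible set and input excitation. Their noise is smooth and strongly log-concave, and they leave non-log-concave noise open. Their prior is an isotropic Gaussian. Since their proof treats the true parameter as admissible, we read this prior as conditioned on the admissible set. Their excitation spends energy of order $\sqrt T$ regardless of what is known about the plant. Our assumptions include theirs, and our bound adapts to the prior. On the other hand, our algorithm draws more posterior samples.

\subsection{Contributions}

Our main result, Theorem~\ref{thm:main}, has two parts, both uniform over priors. First, the regret is $O(\sqrt T)$ for every nondegenerate sub-Gaussian noise law. Second, for positive definite costs,
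\[
\Reg(T)\le C\kappa_T\max\{\Reg^*(T),1\},
\]
where $\kappa_T$ is determined by the noise. The factor $\kappa_T$ is bounded for finite Gaussian mixtures, and whenever the log-density has a bounded H\"older continuous Hessian. It is $O(\log T)$ for every noise law allowed in~\cite{kim}.

The proof passes through an auxiliary problem in which a learner buys Gaussian observations of the system. Any control policy can be simulated in this problem at a cost proportional to $\kappa_T$ times its regret. Conversely, a constant number of steps of our algorithm reproduces most of a purchased observation. The part that is not reproduced has little value, because it could itself be bought cheaply. This last observation removes the need for an exact simulation.

The argument uses Blackwell's comparison of experiments~\cite{blackwell} and the online decorrelation weights of Deshpande et al.~\cite{deshpande}. The stability proof counts discarded models, as in switching control~\cite{fu}.

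\section{Preliminaries}

\subsection{Linear-Quadratic Regulators}

We study the system
\[
x_{t+1}=Ax_t+Bu_t+w_t=\Theta^\top z_t+w_t,\qquad x_1=0,
\]
with $x_t\in\R^n$, $u_t\in\R^{n_u}$, $z_t=(x_t,u_t)\in\R^d$ and $d=n+n_u$. Here $\Theta=[A\ \ B]^\top$ and $\theta=\mathrm{vec}(\Theta)$. The Euclidean and spectral norms are written $|\cdot|$, the Frobenius norm is $\|\cdot\|$, and $|x|_P^2=x^\top Px$.

\begin{assumption}\label{ass:noise}
The disturbances are i.i.d.\ with a known law, zero mean and covariance $\mathbf W\succ0$. For some $L_w>0$, $\E e^{y^\top w_t}\le e^{L_w^2|y|^2/2}$ for all $y\in\R^n$.
\end{assumption}

No density is required. Centered strongly log-concave laws satisfy the assumption.

The stage cost is $c_t=x_t^\top Qx_t+u_t^\top Ru_t$, with known $Q\succeq0$ and $R\succ0$. Suppose that $(A,B)$ is stabilizable and $(A,Q^{1/2})$ is observable. Then the Riccati equation
\[
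P=Q+A^\top PA-A^\top PB(R+B^\top PB)^{-1}B^\top PA
\]
has a unique positive definite solution $P(\theta)$. The optimal gain is $K(\theta)=-(R+B^\top PB)^{-1}B^\top PA$, and the optimal average cost is $J(\theta)=\tr(\mathbf WP(\theta))$~\cite{bertsekas}.

\begin{assumption}\label{ass:set}
The true parameter $\theta_*$ is independent of the noise. Its prior $p_1$ is an arbitrary probability measure on a known Borel set $\cC$ of stabilizable and observable systems. There are $S,M_P>0$, $\rho\in(0,1)$ and an integer $\tau\ge1$ such that
\[
|\theta|\le S,\qquad |P(\theta)|\le M_P,\qquad |(A+BK(\theta))^\tau|\le\rho\qquad\text{for all }\theta\in\cC .
\]
\end{assumption}

The admissible set of~\cite{kim} satisfies these conditions with $\tau=1$. Every compact set of stabilizable and observable systems satisfies them for some $\tau$. The gain of one system in $\cC$ may destabilize another.

Throughout, $c$ and $C$ denote positive constants that may change between lines. They may depend on $n,n_u,Q,R$, the noise law and the constants in the assumptions. \emph{Unless stated otherwise, they do not depend on the prior or on $T$.}

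\subsection{Online learning of LQR}

The history $h_t$ consists of $x_1,\dots,x_t$ and the inputs and internal randomness used before time $t$. A policy $\pi$ chooses $u_t$ from $h_t$ and fresh randomness. The $\sigma$-field generated by both is $\F_t$. Define
\[
\Reg^\pi(T)=\E\sum_{t=1}^T\big(c_t-J(\theta_*)\big),\qquad \Reg^*(T)=\inf_\pi\Reg^\pi(T).
\]
Policies in the infimum may depend on the prior, the noise law and $T$.

Write $K_*=K(\theta_*)$, $P_*=P(\theta_*)$ and $e_t=u_t-K_*x_t$. If the inputs are square integrable, completing the square with the Riccati equation gives the standard identity
\begin{equation}\label{eq:identity}
\Reg^\pi(T)=\sum_{t=1}^T\E|e_t|^2_{R+B_*^\top P_*B_*}-\E|x_{T+1}|^2_{P_*}.
\end{equation}
Otherwise $\Reg^\pi(T)=\infty$.

\subsection{Thompson sampling}

Let $\mu_t$ be the conditional law of $\theta_*$ given $h_t$, or equivalently given $\F_t$. TS draws a parameter from $\mu_t$ and applies its optimal gain. For a law $\mu$ on $\cC$, the mean and variance of the gain are
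\[
\bar K(\mu)=\int K\,d\mu,\qquad v(\mu)=\int\|K-\bar K(\mu)\|^2d\mu .
\]
Both are bounded by Lemma~\ref{lem:basic}. Under any policy, $\bar K(\mu_t)$ is a martingale.

\subsection{Gaussian mixture representations}

The following quantity measures the cost of generating the noise from Gaussian observations.

\begin{defn}
Consider representations of the law of $w_t$ as that of $\chi+\varsigma g$, where $g\sim\mathcal N(0,I_n)$ is independent of the pair $(\chi,\varsigma)\in\R^n\times[0,\infty)$. Taking the infimum over them, set
\[
\kappa_T=1+\inf\E\min\{\varsigma^{-2},T^2\}.
\]
\end{defn}

If the noise has an independent nondegenerate Gaussian summand, then $\varsigma$ can be taken constant, and $\kappa_T$ is bounded. This covers every finite mixture of nondegenerate Gaussians. Smooth densities are covered by the next lemma, proved in Appendix~\ref{app:mixture}.

\begin{lem}\label{lem:mixture}
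Suppose that Assumption~\ref{ass:noise} holds and that the noise has density $p_w=e^{-U}$, where $U$ is twice differentiable and $\nabla^2U$ is bounded. Then $\kappa_T\le C\log(2T)$. If $\nabla^2U$ is also H\"older continuous, then $\kappa_T\le C$.
\end{lem}

\section{Online Learning Algorithm}

\subsection{Excitation matched to the posterior variance}

A learner with posterior $\mu$ loses about $v(\mu)$ per step through its uncertainty about the gain. We spend the same amount on excitation. This is the break-even principle of rent-or-buy problems~\cite{karlin}. Probing driven by uncertainty is also a familiar heuristic in dual control~\cite{wittenmark}. The excitation must reach all input directions, including those that no plausible optimal controller uses; see Proposition~\ref{prop:plain}.

\subsection{Algorithm}

Episode $k$ has length $\tau$ and starts at $t_k=1+(k-1)\tau$. We abbreviate $\bar K_k=\bar K(\mu_{t_k})$ and $v_k=v(\mu_{t_k})$. The regret of Algorithm~\ref{alg} is denoted by $\Reg(T)$.

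\begin{algorithm}[h]
\caption{Thompson sampling with variance-matched excitation}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} prior $p_1$, noise law, episode length $\tau$
\For{episode $k=1,2,\dots$}
\State Draw $\tilde\theta_k$ approximately from $\mu_{t_k}$, and set $K_k=K(\tilde\theta_k)$
\State Compute an approximation $\sigma_k^2$ of $v_k$
\For{$t=t_k,\dots,t_{k+1}-1$}
\State Draw $\xi_t$ uniformly from $\{-1,1\}^{n_u}$ and apply $u_t=K_kx_t+\sigma_k\xi_t$
\State Observe $x_{t+1}$ and update the posterior
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{assumption}\label{ass:sampler}
We always have $\tilde\theta_k\in\cC$ and $0\le\sigma_k\le\bar\sigma$, for a constant $\bar\sigma$. Given $h_{t_k}$, the law of $\tilde\theta_k$ is within total variation distance $k^{-2}$ of $\mu_{t_k}$, and $v_k\le\sigma_k^2\le v_k+k^{-2}$ with probability at least $1-k^{-2}$.
\end{assumption}

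Exact computation satisfies this assumption. By Hoeffding's inequality, one may also obtain $\sigma_k^2$ by averaging $\frac12\|K(\theta)-K(\theta')\|^2$ over polynomially many pairs of sufficiently accurate draws and adding $k^{-2}/2$. In the setting of~\cite{kim}, including its assumption on the acceptance probability, such draws take polynomially many preconditioned Langevin iterations~\cite{dalalyan}. We make no efficiency claim for general priors.

For the analysis, we couple $\tilde\theta_k$ maximally with an exact draw $\theta_k\sim\mu_{t_k}$, which we count as internal randomness. Episode $k$ is called \emph{faulty} if $\tilde\theta_k\ne\theta_k$ or $\sigma_k^2\notin[v_k,v_k+k^{-2}]$. Given $h_{t_k}$, $\theta_*$ and the entire noise sequence, this has probability at most $2k^{-2}$.

\section{Stability and Comparison Properties}

We first bound the regret by the accumulated variance $\sum_k\E v_k$. We then bound this sum by the value of an auxiliary problem, and that value by the regret of an arbitrary policy.

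\subsection{Bounding weighted state norms}

Under a general prior, unlikely parameters may account for most of $v_k$. Ordinary moment bounds on the state are then insufficient, and we need bounds under weights that depend on $\theta_*$.

\begin{prop}\label{prop:state}
Suppose that Assumptions~\ref{ass:noise}, \ref{ass:set} and~\ref{ass:sampler} hold. There are a constant $\rho_1\in(0,1)$ and numbers $\Delta_s\ge0$, which may depend on the prior but satisfy $\sum_s\Delta_s\le C$, with the following property. If $W\in[0,1]$ is a function of $(h_{t_k},\theta_*)$ and $t\ge t_k$, then
\[
\E[W|x_t|^2]\le C\rho_1^{\,t-t_k}\,\E[W|x_{t_k}|^2]+C\,\E W+C\sum_{s=t_k}^{t-1}\Delta_s .
\]
In particular, $\sup_t\E|x_t|^2\le C$.
\end{prop}

\begin{thm}\label{thm:variance}
Under the same assumptions, $\Reg(T)\le C\big(1+\sum_{k=1}^T\E v_k\big)$.
\end{thm}

The proofs are given in Appendices~\ref{app:state} and~\ref{app:variance}.

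\subsection{An auxiliary query problem}

A \emph{query} is a triple $(L,\alpha,\beta)$ with $L\in\R^{n_u\times n}$ and $\alpha,\beta\ge0$. Its \emph{answer} and its \emph{price} are, respectively,
\[
Y=\big[\sqrt\alpha\,(A_*+B_*L)\ \ \ \sqrt\beta\,B_*\big]+G
\qquad\text{and}\qquad
\alpha\|L-K_*\|^2+\beta ,
\]
where $G$ is a fresh $n\times d$ standard Gaussian matrix. The price is not observed. A query idealizes running the gain $L$ for time $\alpha$ with excitation energy $\beta$.

A \emph{$T$-plan} is an adaptive, possibly randomized, rule for making queries whose values of $\alpha$ sum to at least $T$ on every path. The number of its queries and their entries must be bounded, by a bound that may depend on the plan. Let $V_T(\mu)$ be the infimum of the expected total price of a $T$-plan when $\theta_*\sim\mu$. For a $\sigma$-field or a random variable $\cG$, we write $V_T[\cG]$ for $V_T$ evaluated at the conditional law of $\theta_*$ given $\cG$.

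\begin{lem}\label{lem:value}
Suppose that Assumption~\ref{ass:set} holds.
\begin{enumerate}
\item[(i)] $V_T$ is measurable and nondecreasing in $T$, and $0\le V_T\le C\sqrt T$.
\item[(ii)] If $\cG\subset\cG'$, then $\E\big[V_T[\cG']\mid\cG\big]\le V_T[\cG]$.
\item[(iii)] If $\theta_*\sim\mu$ and $Y$ answers a fixed query, then $V_T(\mu)-\E V_T[Y]$ is at most the expected price of that query.
\end{enumerate}
\end{lem}

Part (iii) says that an observation is worth at most its price. The next result is a partial converse for one particular query.

\begin{prop}\label{prop:unit}
Under Assumption~\ref{ass:set}, there is a constant $c_0>0$ with the following property. If $\theta_*\sim\mu$ and $Y$ answers the query $\big(\bar K(\mu),\frac13,\frac13v(\mu)\big)$, then
\[
V_T(\mu)\ge c_0\,v(\mu)+\E V_{T-1}[Y],\qquad T\ge1 .
\]
\end{prop}

Both statements are proved in Appendix~\ref{app:value}.

\subsection{Comparing control policies and query plans}

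Algorithm~\ref{alg} imitates the query in Proposition~\ref{prop:unit}. This gives the central estimate of the paper.

\begin{thm}\label{thm:upper}
Under Assumptions~\ref{ass:noise}, \ref{ass:set} and~\ref{ass:sampler}, $\ \sum_{k=1}^T\E v_k\le C\big(1+V_T(p_1)\big)$.
\end{thm}

In the other direction, a plan can simulate any control policy.

\begin{thm}\label{thm:lower}
If Assumptions~\ref{ass:noise} and~\ref{ass:set} hold and $Q\succ0$, then $V_T(p_1)\le C\kappa_T\max\{\Reg^*(T),1\}$.
\end{thm}

The proofs are given in Appendices~\ref{app:upper} and~\ref{app:lower}.

\section{Regret Bound}

We now state the main result.

\begin{thm}\label{thm:main}
Suppose that Assumptions~\ref{ass:noise}, \ref{ass:set} and~\ref{ass:sampler} hold. There are constants $C,C'$ such that the following hold for every prior $p_1$ on $\cC$ and every $T\ge1$.
\begin{enumerate}
\item[(a)] $\Reg(T)\le C\big(1+V_T(p_1)\big)\le C'\sqrt T$.
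\item[(b)] If $Q\succ0$, then
\[
\Reg(T)\le C\kappa_T\max\{\Reg^*(T),1\}.
\]
\end{enumerate}
The factor $\kappa_T$ is bounded if the noise has an independent nondegenerate Gaussian summand, or if its log-density has a bounded H\"older continuous Hessian. It is $O(\log T)$ if that Hessian is only bounded.
\end{thm}

\begin{proof}
Part (a) combines Theorems~\ref{thm:variance} and~\ref{thm:upper} with Lemma~\ref{lem:value}(i). Part (b) then follows from Theorem~\ref{thm:lower}. The bounds on $\kappa_T$ come from its definition and Lemma~\ref{lem:mixture}.
\end{proof}

When $Q\succ0$ and $\kappa_T$ is bounded, these inequalities also identify the order of the optimal regret: $\max\{\Reg^*(T),1\}$ is comparable to $1+V_T(p_1)$, which does not involve the noise law. Moreover, each plan gives a regret bound for the unchanged algorithm. In the following examples, condition~\eqref{eq:ident} is of the type studied in~\cite{faradonbeh,liu}. It holds, for instance, when $B_*$ is known.

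\begin{cor}\label{cor:log}
Under the assumptions of Theorem~\ref{thm:main}, $\Reg(T)=O(\log T)$ if $p_1$ is carried by a finite set, or by a set on which
\begin{equation}\label{eq:ident}
\|K(\theta)-K(\theta')\|\le C_0\|(A-A')+(B-B')K(\theta)\|\qquad\text{for all }\theta,\theta'.
\end{equation}
The implied constant depends on the finite set or on $C_0$, respectively.
\end{cor}

The excitation cannot be omitted. The example behind the next result is a control version of the revealing-action example for bandits in~\cite{russo}.

\begin{prop}\label{prop:plain}
Let $n=n_u=2$, $Q=R=I_2$ and $w_t\sim\mathcal N(0,I_2)$. There is a set $\cC$ as in Assumption~\ref{ass:set} such that, for each $T\ge2$, some two-point prior on $\cC$ has the following properties. Algorithm~\ref{alg} has regret at most $C\log T$. Exact TS without excitation has regret at least $c\sqrt T-C$ under every resampling schedule.
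\end{prop}

Both results are proved in Appendix~\ref{app:examples}.

\section{Concluding Remarks}

We have shown that TS with variance-matched excitation attains the regret of the dual controller up to constants, for all priors and horizons, when the noise is smooth. Its $O(\sqrt T)$ guarantee needs only sub-Gaussian noise.

Several questions remain. Our constants are large, since the stability argument is exponential in a covering number of $\cC$. We have not removed the factor $\log T$ for log-densities whose Hessian is only bounded. For irregular noise, such as uniform noise, part (b) of Theorem~\ref{thm:main} may add nothing to part (a). It would also be useful to obtain the same guarantee with fewer posterior samples.

\appendix
\numberwithin{equation}{section}

\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:mixture}}\label{app:mixture}

Choose $\delta\in[0,1]$ such that $|\nabla^2U(y)-\nabla^2U(y')|\le C|y-y'|^\delta$. The value $\delta=0$ is always allowed. Write $\langle y\rangle^2=1+|y|^2$ and $\psi=|\nabla U|^2-\tr\nabla^2U$. The function $p_w\psi$ is the Laplacian of $p_w$, whose first two derivatives are integrable. Hence $\int p_w\psi=0$. Let $\gamma_h$ be the density of $\mathcal N(0,hI_n)$, and put
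\[
q_h(y)=p_w(y)\exp\Big(-\tfrac h2\psi(y)-\Lambda h^{1+\delta/2}\langle y\rangle^2\Big).
\]
We claim that, for a large $\Lambda$ and all $h$ below some $h_0\le1/\Lambda$,
\begin{equation}\label{eq:heat}
q_{2h}*\gamma_h\le q_h .
\end{equation}

Fix $y$. Set $a=\nabla U(y)$, $H=\nabla^2U(y)$, $\eta=h^{1+\delta/2}$ and $z=\sqrt h\,g-ha$, where $g\sim\mathcal N(0,I_n)$. Shifting the Gaussian by $ha$ gives $(q_{2h}*\gamma_h)(y)/q_h(y)\le\E e^X$, with
\[
X=-\big[U(y+z)-U(y)-a^\top z\big]+\tfrac h2\tr H-h\big[\psi(y+z)-\psi(y)\big]-\Lambda\eta\big[2\langle y+z\rangle^2-\langle y\rangle^2\big].
\]
Since $|a|\le C\langle y\rangle$, the three brackets satisfy, for small $h$,
\begin{align*}
\big|U(y+z)-U(y)-a^\top z-\tfrac h2g^\top Hg\big|&\le C\min\{h|g|^2,\eta|g|^{2+\delta}\}+C\eta\big(\langle y\rangle^2+|g|^2\big),\\
h\,|\psi(y+z)-\psi(y)|&\le C\eta\big(\langle y\rangle^2+|g|^2\big),\\
2\langle y+z\rangle^2-\langle y\rangle^2&\ge\tfrac12\langle y\rangle^2-Ch|g|^2 .
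\end{align*}
The first line uses the Taylor remainder $C|z|^2\min\{1,|z|^\delta\}$. None of these constants depends on $\Lambda$. As $\Lambda h\le1$, we get $X\le X_0+(C-\Lambda/2)\eta\langle y\rangle^2$, where
\[
X_0=\tfrac h2(\tr H-g^\top Hg)+C\min\{h|g|^2,\eta|g|^{2+\delta}\}+C\eta|g|^2 .
\]
Now $\E X_0\le C\eta$ and $|X_0|\le Ch(1+|g|^2)$. Thus $\E e^{X_0}\le1+C\eta+Ch^2\le e^{C\eta}$ for small $h$, and~\eqref{eq:heat} follows for large $\Lambda$.

With $h_j=2^{-j}h_0$, we have
\[
q_{h_j}*\gamma_{h_j}=q_{h_0}*\gamma_{h_0}+\sum_{i=1}^j\big(q_{h_i}-q_{2h_i}*\gamma_{h_i}\big)*\gamma_{h_i}.
\]
The left side tends to $p_w$ in $L^1$, because $q_h\le Cp_w$ and $q_h\to p_w$ pointwise. By~\eqref{eq:heat}, this is a representation $\chi+\varsigma g$ with $\varsigma^2\in\{h_0,h_1,\dots\}$. Using $e^{-x}\ge1-x$ and $\int p_w\psi=0$, we find for $j\ge1$ that
\[
\Pr(\varsigma^2=h_j)\le1-\int q_{h_{j-1}}\le Ch_j^{1+\delta/2}.
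\]
Therefore $\kappa_T\le C+C\sum_jh_j^{1+\delta/2}\min\{h_j^{-1},T^2\}$, which gives both claims.\qed

\subsection{Proof of Proposition~\ref{prop:state}}\label{app:state}

Let $\epsilon\in(0,1)$ be a constant to be fixed in Step 2. Partition $\cC$ into Borel cells $\cC_1,\dots,\cC_N$ of diameter at most $\epsilon/8$, and pick $\theta^i\in\cC_i$. Choose $g_0>0$ such that $2(1+g^2)e^{-g^2/(36L_w^2)}\le1$ for all $g\ge g_0$. For $s<t_l$, define
\[
\omega_{l,s}=\big(|(\Theta_l-\Theta_*)^\top z_s|-\epsilon|z_s|-g_0\big)_+ ,
\]
where $\Theta_l$ is the matrix of the exact draw $\theta_l$.

\medskip\noindent\emph{Step 1: posterior draws fit earlier data.}
Let $\psi^{ij}_t=\sqrt{\mu_t(\cC_i)\mu_t(\cC_j)}$. This is a supermartingale by the Cauchy--Schwarz inequality. Hence the numbers
\[
\Delta_s=\sum_{i,j}\E\big[\psi_s^{ij}-\psi_{s+1}^{ij}\big]
\]
are nonnegative and sum to at most $N$. We show that
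\begin{equation}\label{eq:fit}
\E\,\omega_{l,s}^2\le\Delta_s\qquad\text{whenever }s<t_l .
\end{equation}

Fix $i,j$, and put $g=|(\Theta^i-\Theta^j)^\top z_s|$ and $E=\{g>\frac34\epsilon|z_s|+g_0\}\in\F_s$. If $\theta_l\in\cC_i$ and $\theta_*\in\cC_j$, then $\omega_{l,s}\le g\one_E$.

On $E$, consider the hyperplane that bisects the segment from $(\Theta^i)^\top z_s$ to $(\Theta^j)^\top z_s$ orthogonally. For $\theta$ in either cell, $\Theta^\top z_s$ lies on the side of its representative, at distance at least $g/2-\epsilon|z_s|/8\ge g/3$. Thus $x_{s+1}$ falls on the other side with probability at most $e^{-g^2/(18L_w^2)}$. For each of the two half-spaces $\mathcal H$,
\[
\E\big[\one_{\{x_{s+1}\in\mathcal H\}}\psi_{s+1}^{ij}\mid\F_s\big]^2\le\Pr(x_{s+1}\in\mathcal H,\theta_*\in\cC_i\mid\F_s)\,\Pr(x_{s+1}\in\mathcal H,\theta_*\in\cC_j\mid\F_s).
\]
So, on $E$, we have $\E[\psi^{ij}_{s+1}\mid\F_s]\le2e^{-g^2/(36L_w^2)}\psi^{ij}_s\le\psi^{ij}_s/(1+g^2)$.

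Given $h_{t_l}$, the parameters $\theta_l$ and $\theta_*$ are independent with law $\mu_{t_l}$. The contribution of the pair $(i,j)$ to $\E\omega_{l,s}^2$ is therefore at most
\[
\E\big[g^2\one_E(\psi_{t_l}^{ij})^2\big]\le\E\big[g^2\one_E\psi_{t_l}^{ij}\big]\le\E\big[g^2\one_E\psi_{s+1}^{ij}\big]\le\E\big[\psi_s^{ij}-\psi_{s+1}^{ij}\big].
\]
Summing over $i,j$ proves~\eqref{eq:fit}.

\medskip\noindent\emph{Step 2: all but $N$ episodes contract.}
Since the gains and the excitation are bounded, we always have
\begin{equation}\label{eq:crude}
|z_s|\le C(1+|x_s|),\qquad |x_{s+1}|\le C(1+|x_s|)+|w_s| .
\end{equation}
Consider a window of episodes $k,\dots,k+m-1$, none of them faulty. Let $b=1+\max_s|w_s|+\max_{l,s}\omega_{l,s}$, with all indices in the window.

Suppose that $\theta_j$ and a later draw $\theta_l$ in the window lie in the same cell. For $s$ in episode $j$, we then have $|(\Theta_j-\Theta_*)^\top z_s|\le2\epsilon|z_s|+g_0+b$. Writing $\Theta_j=[A_j\ \ B_j]^\top$, this gives
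\[
|x_{s+1}-(A_j+B_jK_j)x_s|\le C\epsilon|x_s|+Cb .
\]
By Assumption~\ref{ass:set}, $|x_{t_{j+1}}|\le(\rho+C\epsilon)|x_{t_j}|+Cb$, with $C$ independent of $\epsilon$. Fix $\epsilon$ so that $\rho+C\epsilon\le(1+\rho)/2$.

Every remaining episode is the last one in the window to draw from its cell. There are at most $N$ of these, and we bound them by~\eqref{eq:crude}. For a sufficiently large constant $m$, it follows that
\[
|x_{t_{k+m}}|\le\tfrac14|x_{t_k}|+Cb .
\]

\medskip\noindent\emph{Step 3: expectations.}
The noise in the window is independent of $W$. By~\eqref{eq:fit}, $\E[Wb^2]\le C\E W+C\sum_s\Delta_s$, where the sum runs over the window. A faulty episode occurs in the window with conditional probability at most $2mk^{-2}$, and on that event we use~\eqref{eq:crude}. Hence
\[
\E[W|x_{t_{k+m}}|^2]\le\tfrac18(1+Ck^{-2})\,\E[W|x_{t_k}|^2]+C\,\E W+C\sum_{s=t_k}^{t_{k+m}-1}\Delta_s .
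\]
The same weight is allowed in all later windows, and $\prod_k(1+Ck^{-2})<\infty$. Iterating, and using~\eqref{eq:crude} in the last incomplete window, proves the bound. The final claim is the case $W=1$, $k=1$.\qed

\subsection{Proof of Theorem~\ref{thm:variance}}\label{app:variance}

Set $\Sigma_T=\sum_{k\le T}\E v_k$, $\phi_k=\E[v_k|x_{t_k}|^2]$ and
\[
W_k=v_k+\|K_*-\bar K_k\|^2 .
\]
The weight $W_k$ is a bounded function of $(h_{t_k},\theta_*)$, so Proposition~\ref{prop:state} applies after rescaling. For $l\ge k$,
\begin{equation}\label{eq:condW}
\E[W_k\mid h_{t_l}]=v_k+v_l+\|\bar K_l-\bar K_k\|^2 .
\end{equation}
In particular, $\E W_k=2\E v_k$ and $\E[W_k|x_{t_k}|^2]=2\phi_k$. For a large constant $m$, we obtain
\[
\phi_{k+m}\le\E[W_k|x_{t_{k+m}}|^2]\le\tfrac12\phi_k+C\,\E v_k+C\sum_{s=t_k}^{t_{k+m}-1}\Delta_s .
\]
Since $\phi_k\le C$, summation gives $\sum_{k\le T}\phi_k\le C(1+\Sigma_T)$. For later use, a second application of Proposition~\ref{prop:state} yields
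\begin{equation}\label{eq:weighted}
\sum_{k\le T}\E[W_k|x_{t_k+i}|^2]\le C\Sigma_T+C(1+i),\qquad i\ge0,
\end{equation}
with $C$ independent of $i$.

In episode $k$, we have $e_t=(K_k-K_*)x_t+\sigma_k\xi_t$. Assumption~\ref{ass:sampler} gives
\[
\E\big[\|K_k-K_*\|^2+\sigma_k^2\mid h_{t_k}\big]\le3v_k+Ck^{-2}.
\]
Together with~\eqref{eq:crude} and $\E|x_{t_k}|^2\le C$, this shows that $\E|e_t|^2\le C(\E v_k+\phi_k+k^{-2})$. The theorem follows from~\eqref{eq:identity}.\qed

\subsection{Proofs of Lemma~\ref{lem:value} and Proposition~\ref{prop:unit}}\label{app:value}

The answer to a query can be written as
\[
Y=\Theta_*^\top D+G,\qquad D=\begin{bmatrix}\sqrt\alpha\,I_n&0\\ \sqrt\alpha\,L&\sqrt\beta\,I_{n_u}\end{bmatrix}.
\]
Consider a bounded adaptive sequence of observations $Y_i=\Theta^\top D_i+G_i$. Its likelihood ratio with respect to $\Theta=0$ is
\begin{equation}\label{eq:lr}
\exp\Big(\tr(\Theta^\top Z)-\tfrac12\tr(\Theta^\top\mathcal I\,\Theta)\Big),\qquad Z=\sum_iD_iY_i^\top,\quad\mathcal I=\sum_iD_iD_i^\top .
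\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:value}]
By~\eqref{eq:lr}, Scheff\'e's lemma and Lemma~\ref{lem:basic}, the expected price $f(\theta)$ of a plan is bounded and continuous on $\cC$. The sets $\{(\mu,r):\int f\,d\mu<r\}$ are thus open for the weak topology, which is second countable. Countably many of them have the same union as all of them. Hence there is a sequence of $T$-plans such that
\[
V_T(\mu)=\inf_i\int f_i\,d\mu\qquad\text{for all }\mu .
\]
This gives measurability and (ii).

For (iii), make the given query and then follow whichever of the first $I$ plans is best for the resulting posterior. This is a $T$-plan. Let $I\to\infty$ and use dominated convergence.

Monotonicity in $T$ and $V_0=0$ are clear. For the upper bound in (i), extend $K$ to a bounded Lipschitz map on $\R^{dn}$. The query $(0,\sqrt T,\sqrt T)$ gives an estimate $\hat\theta$ with $\E|\hat\theta-\theta_*|^2=nd/\sqrt T$. Follow it by $(K(\hat\theta),T,0)$. Both queries have expected price at most $C\sqrt T$.
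\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:unit}]
Write $\bar K=\bar K(\mu)$ and $v=v(\mu)$. If $v=0$, the claim follows from Lemma~\ref{lem:value}(i) and (ii). Otherwise, define the \emph{size} of a query as
\[
s=\alpha+\big(\alpha\|L-\bar K\|^2+\beta\big)/v .
\]
For a fixed query, the price integrates to $vs$ under $\mu$. Moreover,
\[
DD^\top\preceq2sM,\qquad M=\begin{bmatrix}I_n\\ \bar K\end{bmatrix}\begin{bmatrix}I_n\\ \bar K\end{bmatrix}^\top+\begin{bmatrix}0&0\\0&vI_{n_u}\end{bmatrix},
\]
because $\alpha|p+L^\top q|^2+\beta|q|^2\le2\alpha|p+\bar K^\top q|^2+(2\alpha\|L-\bar K\|^2+\beta)|q|^2$ for all $p,q$.

Take any $T$-plan. A query can be split into $(L,\lambda\alpha,\lambda\beta)$ and $(L,(1-\lambda)\alpha,(1-\lambda)\beta)$ at the same total price. The original answer is recovered as $\sqrt\lambda\,Y_1+\sqrt{1-\lambda}\,Y_2$. Since the total size is at least $T\ge1$, we may therefore assume that the plan has a first stage of total size exactly $1/6$. For this stage, $\mathcal I\preceq M/3$.

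\emph{Price of the first stage.} Let $\E_0$ denote expectation under $\Theta=0$. Then $\E_0\|Z\|^2=n\,\E_0\tr\mathcal I\le C$. The ratio~\eqref{eq:lr} is at least $e^{-S\|Z\|-C}$ for all $\theta\in\cC$. On each fixed path, the price of the stage integrates to $v/6$ under $\mu$. By Fubini's theorem and Jensen's inequality, its expected price is at least
\[
\frac v6\,\E_0e^{-S\|Z\|-C}\ge c_0v .
\]

\emph{Price of the remainder.} Given the first stage, the rest is a $(T-1)$-plan. Its expected price is thus at least $\E V_{T-1}[\cG]$, where $\cG$ is generated by the first stage. Reveal in addition $\Theta_*^\top(M/3-\mathcal I)^{1/2}+G$. By Lemma~\ref{lem:value}(ii), this can only decrease the expected value.

The enlarged experiment has likelihood ratio~\eqref{eq:lr} with $\mathcal I=M/3$. This ratio has $\E_0$-mean one for every $\Theta\in\R^{d\times n}$. That determines the law of $Z$ under $\Theta=0$, and hence under every $\Theta$. The query in the statement also has $\mathcal I=M/3$. In both experiments the posterior is therefore the same function of a statistic $Z$ with the same law. We conclude that $\E V_{T-1}[\cG]\ge\E V_{T-1}[Y]$.
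\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

We use constants $b\ge1$, $\eta\in(0,1)$ and an integer $m\ge2$. They are chosen in this order in Step 5. Until then, $C$ does not depend on them. Recall $\Sigma_T$ and $W_k$ from Appendix~\ref{app:variance}.

\medskip\noindent\emph{Step 1: weights.}
Fix $k\le T$ and let
\[
\Gamma=\big[A_*+B_*\bar K_k\ \ \ \sqrt{v_k}\,B_*\big].
\]
The query $(\bar K_k,\lambda,\lambda v_k)$ has answer $\sqrt\lambda\,\Gamma+G$ and price $\lambda W_k$. For a time $s\in[t_k,t_{k+m})$ in episode $l$, define the event
\[
U_{k,s}=\Big\{v_k\ge k^{-2},\quad|x_s|\le b,\quad\|K_l-\bar K_k\|\le b\sqrt{v_k},\quad\tfrac14v_k\le\sigma_l^2\le10v_k\Big\}.
\]
On $U_{k,s}$, put $\zeta_s=\big(x_s,(u_s-\bar K_kx_s)/\sqrt{v_k}\big)$, so that $x_{s+1}=\Gamma\zeta_s+w_s$. Off this event, put $\zeta_s=0$. Then $|\zeta_s|^2\le3b^4+20n_u$. We require
\begin{equation}\label{eq:eta}
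\eta(3b^4+20n_u)\le1,\qquad 2L_w^2d\,\eta\le1 .
\end{equation}
Starting from $H_{t_k}=I_d$ and $\varepsilon_{t_k}=2$, define the $\F_s$-measurable quantities
\[
a_s=\eta H_s^\top\zeta_s,\qquad H_{s+1}=H_s-\zeta_sa_s^\top,\qquad\varepsilon_{s+1}=\varepsilon_s-2L_w^2|a_s|^2 .
\]
By~\eqref{eq:eta}, we have $|H_s|\le1$ and
\begin{equation}\label{eq:decrease}
\|H_{s+1}\|^2\le\|H_s\|^2-\eta|H_s^\top\zeta_s|^2 .
\end{equation}
Consequently $\sum_s|a_s|^2\le\eta d$ and $\varepsilon_s\in[1,2]$. Finally,
\begin{equation}\label{eq:transfer}
x_{s+1}a_s^\top+\Gamma H_{s+1}=\Gamma H_s+w_sa_s^\top .
\end{equation}

\medskip\noindent\emph{Step 2: replacing the query by data.}
Write $V=V_{T-k}$. Let $H$ be an $\F_s$-measurable $d\times d$ matrix, and let $\lambda=|H|^2$. If $\lambda>0$ and $Y=\sqrt\lambda\,\Gamma+G$, then
\[
YH/\sqrt\lambda+G'(I_d-H^\top H/\lambda)^{1/2},
\]
with a fresh Gaussian matrix $G'$, has the same conditional law as $\Gamma H+G$ given $(\F_s,\theta_*)$. Lemma~\ref{lem:value}(ii) and (iii) therefore give
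\begin{equation}\label{eq:buy}
\E\big[V[\F_s,\Gamma H+G]\mid\F_s\big]\ge V(\mu_s)-|H|^2\,\E[W_k\mid\F_s].
\end{equation}
This also holds trivially when $H=0$.

With fresh Gaussian matrices $G_s$, set
\[
Y_s=\Gamma H_s+\sqrt{1+\varepsilon_s}\,G_s,\qquad\Phi_s=\E V[\F_s,Y_s].
\]
Conditionally on $\F_s$, apply Lemma~\ref{lem:split} to $w_sa_s^\top\in\R^{nd}$, with $\kappa=L_w^2|a_s|^2$. It provides $p_s\le ndL_w^2|a_s|^2$ and a law $\nu_s$, both $\F_s$-measurable. Toss a coin with success probability $p_s$, draw $\Xi\sim\nu_s$, and define
\[
\hat Y=\begin{cases}x_{s+1}a_s^\top+Y_{s+1}&\text{on failure},\\ \Gamma H_s+G+\Xi&\text{on success}.\end{cases}
\]
By~\eqref{eq:transfer} and Lemma~\ref{lem:split}, $\hat Y$ and $Y_s$ have the same conditional law given $(\F_s,\theta_*)$. Hence $\Phi_s=\E V[\F_s,\hat Y]$.

Now reveal the coin, together with $(\F_{s+1},Y_{s+1})$ on failure and $(\Gamma H_s+G,\Xi)$ on success. The coin and $\Xi$ do not affect the resulting posteriors. Lemma~\ref{lem:value}(ii) gives
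\[
\Phi_s\ge\E\Big[(1-p_s)\,V[\F_{s+1},Y_{s+1}]+p_s\,V[\F_s,\Gamma H_s+G]\Big].
\]
Apply~\eqref{eq:buy} to the second term, and use $V(\mu_s)\ge\E\big[V[\F_{s+1},Y_{s+1}]\mid\F_s\big]$. This yields
\[
\Phi_s\ge\Phi_{s+1}-\E[p_sW_k].
\]

We sum over $s$, using $\sum_sp_s\le nd^2L_w^2\eta$. At the start, $Y_{t_k}/\sqrt3$ answers the query of Proposition~\ref{prop:unit}. At the end, $Y_{t_{k+m}}$ is a noisier version of $\Gamma H_{t_{k+m}}+G$, so~\eqref{eq:buy} applies again. With $r_k=\E[W_k\|H_{t_{k+m}}\|^2]$, we obtain
\begin{equation}\label{eq:progress}
\E V_{T-k+1}(\mu_{t_k})-\E V_{T-k}(\mu_{t_{k+m}})\ge(c_0-C\eta)\,\E v_k-r_k .
\end{equation}

\medskip\noindent\emph{Step 3: the events $U_{k,s}$ carry most of the weight.}
We claim that, for every $i\ge0$,
\begin{equation}\label{eq:usable}
\sum_{k\le T}\E\big[W_k\one_{U_{k,t_k+i}^c}\big]\le Cb^{-2}\Sigma_T+C(1+i).
\end{equation}
Time $t_k+i$ belongs to episode $l=k+\lfloor i/\tau\rfloor$. The event $|x_{t_k+i}|>b$ is handled by~\eqref{eq:weighted} and Markov's inequality. The events that $v_k<k^{-2}$ or that episode $l$ is faulty contribute at most $Ck^{-2}$.

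When $v_k>0$, put $X=v_l/v_k$ and $X'=\|\bar K_l-\bar K_k\|^2/v_k$. Then $\E[X+X'\mid h_{t_k}]=1$. Let
\[
E=\{X<\tfrac14\}\cup\{X+X'>9\}.
\]
On $E$, the point $(\sqrt X,\sqrt{X'})$ is at distance at least $1/2$ from $(1,0)$. It follows that $1+X+X'\le13\big((1-\sqrt X)^2+X'\big)$ there. By~\eqref{eq:condW},
\[
\E[W_k\one_E\mid h_{t_k}]\le26\,v_k\big(1-\E[\sqrt X\mid h_{t_k}]\big)\le C\big(\sqrt{v_k}-\E[\sqrt{v_l}\mid h_{t_k}]\big).
\]
The expectations of these terms telescope in $k$, with sum at most $Ci$.

Off $E$, the conditional mean of $\|K(\theta_l)-\bar K_k\|^2$ given $(h_{t_l},\theta_*)$ is $v_k(X+X')\le9v_k$. The event $\|K(\theta_l)-\bar K_k\|>b\sqrt{v_k}$ thus contributes at most $18b^{-2}\E v_k$ there. If none of the events considered occurs, then $v_k/4\le v_l\le\sigma_l^2\le v_l+k^{-2}\le10v_k$, and $U_{k,t_k+i}$ holds. This proves~\eqref{eq:usable}.

\medskip\noindent\emph{Step 4: the remainder is small.}
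Let $t_k<s<t_{k+m}$, and let $y=(y_1,y_2)\in\R^n\times\R^{n_u}$ be a column of $H_s$. The event $U_{k,s}$ does not depend on $\xi_s$. On it, averaging over $\xi_s$ gives
\[
\E_{\xi_s}(y^\top\zeta_s)^2=\Big(y_1^\top x_s+\frac{y_2^\top(K_l-\bar K_k)x_s}{\sqrt{v_k}}\Big)^2+\frac{\sigma_l^2}{v_k}|y_2|^2\ge\frac{(y_1^\top x_s)^2+|y_2|^2}{12b^4}.
\]
Both $y$ and $W_k$ are determined by $(\F_{s-1},\theta_*)$, which is independent of $w_{s-1}$. By Lemma~\ref{lem:basic}(ii), $|y_1^\top x_s|\ge p_0|y_1|$ with conditional probability at least $p_0$. Since $|y|\le1$,
\[
\E\big[W_k(y^\top\zeta_s)^2\big]\ge\frac{p_0^2}{12b^4}\Big(p_0\,\E[W_k|y|^2]-\E[W_k\one_{U_{k,s}^c}]\Big).
\]
Sum over the columns and use~\eqref{eq:decrease}. With $\gamma=\eta p_0^3/(12b^4)$, we get
\[
\E[W_k\|H_{s+1}\|^2]\le(1-\gamma)\,\E[W_k\|H_s\|^2]+\gamma\,\frac d{p_0}\,\E[W_k\one_{U_{k,s}^c}].
\]
Iterate over the $m\tau-1$ values of $s$, sum over $k$, and apply~\eqref{eq:usable}. Since $\sum_j\gamma(1-\gamma)^j\le1$, this gives
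\begin{equation}\label{eq:remainder}
\sum_{k\le T}r_k\le\big(2d(1-\gamma)^{m\tau-1}+Cb^{-2}\big)\Sigma_T+Cm .
\end{equation}

\medskip\noindent\emph{Step 5: summation.}
Choose $b$ so that $Cb^{-2}\le c_0/4$ in~\eqref{eq:remainder}. Next choose $\eta$ to satisfy~\eqref{eq:eta} and $C\eta\le c_0/4$ in~\eqref{eq:progress}. Finally choose $m$ so that $2d(1-\gamma)^{m\tau-1}\le c_0/4$.

By Lemma~\ref{lem:value}, the sequence $\Psi_k=\E V_{(T-k+1)_+}(\mu_{t_k})$ is nonnegative and nonincreasing, and the left side of~\eqref{eq:progress} is at most $\Psi_k-\Psi_{k+m}$. Summing over $k\le T$ gives
\[
\frac{c_0}4\,\Sigma_T\le m\,V_T(p_1)+Cm ,
\]
as required.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Fix a policy $\pi$ with $\Reg^\pi(T)<\infty$. In this proof, states and posteriors are those generated by $\pi$. Let $\cE_t=\sum_{s\le t}\E|e_s|^2$.

\medskip\noindent\emph{Step 1: the regret controls $\cE_T$.}
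Since $Q,R\succ0$, for $t\le T$ we have
\[
\E|x_{t+1}|_{P_*}^2\le C_1\E c_t+C\le C_1\big(\Reg^\pi(t)-\Reg^\pi(t-1)\big)+C_2
\]
for some constants $C_1,C_2$. Substitution in~\eqref{eq:identity} gives
\[
(1+C_1)\Reg^\pi(t)\ge c\,\cE_t+C_1\Reg^\pi(t-1)-C_2 .
\]
By induction, $\Reg^\pi(t)\ge-C_2$ for all $t\le T$. Hence $\cE_T\le C\max\{\Reg^\pi(T),1\}$.

\medskip\noindent\emph{Step 2: $\cE_T$ controls the posterior variance.}
Let $D_t=K_*-\bar K(\mu_t)$, $\phi_t=\E[v(\mu_t)|x_t|^2]$ and $\Sigma=\sum_{t\le T}\E v(\mu_t)$. The dynamics read $x_{t+1}=(A_*+B_*K_*)x_t+B_*e_t+w_t$. Thus
\[
|x_{t+\tau}|^2\le\rho|x_t|^2+C\sum_{s=t}^{t+\tau-1}\big(|e_s|^2+|w_s|^2\big).
\]
The matrix $D_t$ is bounded and independent of $w_t,w_{t+1},\dots$, so
\[
\phi_{t+\tau}\le\E\big[\|D_t\|^2|x_{t+\tau}|^2\big]\le\rho\,\phi_t+C\,\E v(\mu_t)+C\sum_{s=t}^{t+\tau-1}\E|e_s|^2 .
\]
Also $\phi_t\le C(1+\cE_T)$ for $t\le\min\{\tau,T\}$. Summing, and using the dynamics once more, gives
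\begin{equation}\label{eq:phi}
\sum_{t\le T}\phi_t+\sum_{t<T}\E\big[\|D_t\|^2|x_{t+1}|^2\big]\le C(1+\Sigma+\cE_T).
\end{equation}

Let $b\ge1$. Applying Lemma~\ref{lem:basic}(ii) to each row of $D_t$ gives
\[
\E\big[|D_tx_{t+1}|^2\one_{\{|x_{t+1}|\le b\}}\big]\ge p_0^3\,\E v(\mu_t)-b^{-2}\,\E\big[\|D_t\|^2|x_{t+1}|^2\big].
\]
The left side is at most
\[
2\,\E|D_{t+1}x_{t+1}|^2+2b^2\,\E\|\bar K(\mu_{t+1})-\bar K(\mu_t)\|^2 .
\]
Here $\E|D_{t+1}x_{t+1}|^2\le\E|e_{t+1}|^2$, because $\bar K(\mu_{t+1})x_{t+1}$ is the conditional mean of $K_*x_{t+1}$ given $\F_{t+1}$. The squared martingale increments have total expectation at most $v(p_1)\le C$. Summing over $t<T$, we find
\[
p_0^3\,\Sigma\le2\cE_T+Cb^2+Cb^{-2}(1+\Sigma+\cE_T).
\]
For a large constant $b$, this and~\eqref{eq:phi} give
\begin{equation}\label{eq:anypolicy}
\Sigma+\sum_{t\le T}\phi_t\le C(1+\cE_T).
\end{equation}

\medskip\noindent\emph{Step 3: simulation.}
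Take a representation $\chi+\varsigma g$ of the noise with $\E\min\{\varsigma^{-2},T^2\}\le\kappa_T$. We build a plan that runs $\pi$ on a simulated trajectory for $T$ steps.

At time $t$, the plan computes $u_t$ and $L=\bar K(\mu_t)$ from the simulated history, and draws a fresh pair $(\chi_t,\varsigma_t)$. It makes the query $(L,\alpha,\beta)$ with
\[
\alpha=1+2|x_t|^2/\varsigma_t^2,\qquad\beta=2|u_t-Lx_t|^2/\varsigma_t^2 .
\]
Let $y=\big(x_t/\sqrt\alpha,\,(u_t-Lx_t)/\sqrt\beta\big)$, with $0/0=0$. Then $|y|\le\varsigma_t$, and the answer satisfies $Yy=\Theta_*^\top z_t+Gy$. With a fresh $g\sim\mathcal N(0,I_n)$, the vector
\[
x_{t+1}=Yy+\chi_t+\big(\varsigma_t^2-|y|^2\big)^{1/2}g
\]
has exactly the conditional law of the next state, given the simulated past and $\theta_*$.

To keep the plan bounded, we abandon the simulation if $\varsigma_t<1/T$, or if $\alpha+\beta$ would exceed a level $N$. In that case the plan ends with the query $(0,T,0)$, whose price is at most $CT$. The first event occurs for some $t\le T$ with probability at most $\kappa_T/T$. The probability of abandoning for the second reason tends to zero as $N\to\infty$.

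The variable $\varsigma_t$ is independent of the simulated past and $\theta_*$, and $\E|u_t-Lx_t|^2\le\E|e_t|^2$ by Jensen's inequality. Therefore
\[
V_T(p_1)\le C\kappa_T+\Sigma+2\kappa_T\Big(\sum_{t\le T}\phi_t+\cE_T\Big).
\]
Apply~\eqref{eq:anypolicy} and Step 1, and take the infimum over $\pi$.\qed

\subsection{Proofs of Corollary~\ref{cor:log} and Proposition~\ref{prop:plain}}\label{app:examples}

\begin{proof}[Proof of Corollary~\ref{cor:log}]
It suffices to show that $V_T(p_1)=O(\log T)$. On a finite set, the query $(0,\lambda\log T,\lambda\log T)$ identifies $\theta_*$ with error probability $O(1/T)$, provided that $\lambda$ is large enough for that set. A second query with the identified gain, $\alpha=T$ and $\beta=0$ completes the plan.

Under~\eqref{eq:ident}, make the queries $(L_j,2^j,\beta)$ for $0\le j\le\lceil\log_2T\rceil$. Here $L_j$ is the current posterior mean of $K_*$ and $\beta=16C_0^2nd$. Let $r_j=\E\|K_*-L_j\|^2$.

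After the answer $Y=\Theta_*^\top D+G$ to query $j$, let $\theta'$ be a posterior draw, and put $K'=K(\theta')$ and $G'=Y-\Theta'^\top D$. The triples $(\theta',G',L_j)$ and $(\theta_*,G,L_j)$ have the same law, and $G-G'=(\Theta'-\Theta_*)^\top D$. Apply~\eqref{eq:ident} at whichever parameter has its gain closer to $L_j$. This gives
\[
\|K_*-K'\|\le C_0(\|G\|+\|G'\|)\Big(2^{-j/2}+\beta^{-1/2}\min\{\|K_*-L_j\|,\|K'-L_j\|\}\Big).
\]
Hence $2r_{j+1}=\E\|K_*-K'\|^2\le8C_0^2nd\,(2^{-j}+r_j/\beta)$. It follows that $2^jr_j$ is bounded, so each query has bounded expected price.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:plain}]
Let $\cC$ consist of the systems
\[
A=\diag(\tfrac12,0),\qquad B_\pm=\pm\diag(\epsilon,1),\qquad\epsilon\in[0,1].
\]
Their Riccati solutions are $\diag(p,1)$ with $1\le p\le4/3$. Their gains are $K_\pm=\mp\diag(a,0)$, where $a=\epsilon p/(2+2\epsilon^2p)$. Thus $\epsilon/4\le a\le2\epsilon/3$ and $\epsilon a\le2/7$. Assumption~\ref{ass:set} holds with $\tau=1$ and $\rho=1/2$.

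Take $\epsilon=T^{-1/4}$ and the uniform prior on the sign. The query $(0,0,2\log T)$ reveals the sign with error probability at most $1/T$. Hence $V_T(p_1)\le C\log T$, and Theorem~\ref{thm:main}(a) gives the first claim.

Without excitation, $u_t\in\{K_+x_t,K_-x_t\}$, so the second input is never used. The first state coordinate $x_t^{(1)}$ evolves with a coefficient of modulus at most $11/14$. Therefore $\E(x_t^{(1)})^2\le3$ under either sign. The Kullback--Leibler divergence between the two trajectory laws $\mathbb P_\pm$ is at most $6\epsilon^2a^2T<3$. The Bretagnolle--Huber inequality~\cite[Lemma 2.6]{tsybakov} gives
\[
\int\min\{d\mathbb P_+,d\mathbb P_-\}\ge\tfrac12e^{-\mathrm{KL}(\mathbb P_+\|\mathbb P_-)}\ge\tfrac12e^{-3}.
\]
On every trajectory, $|e_t|=2a|x_t^{(1)}|$ for one of the two signs. For $t\ge2$ and $r=e^{-3}/4$, the Gaussian noise gives $\mathbb P_+(|x_t^{(1)}|\le r)\le r$. Hence $\E|e_t|^2\ge2a^2r^3\ge c/\sqrt T$. The second claim follows from~\eqref{eq:identity}.
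\end{proof}

\section{Lemmas}

\subsection{Regularity of the gain and of the noise}

\begin{lem}\label{lem:basic}
(i) Under Assumption~\ref{ass:set}, $K$ is bounded and Lipschitz on $\cC$.

(ii) Under Assumption~\ref{ass:noise}, there is $p_0\in(0,1)$ such that $\Pr\big(|y^\top(x+w_t)|\ge p_0|y|\big)\ge p_0$ for all $x,y\in\R^n$.
\end{lem}

\begin{proof}
(i) Boundedness follows from the formula for $K$. Let $\theta,\theta'\in\cC$ be close, and put $K'=K(\theta')$, $F=A+BK'$ and $F'=A'+B'K'$. Then $|F-F'|\le C|\theta-\theta'|$ and $|F^\tau|\le(1+\rho)/2$. Optimality of $P(\theta)$ gives
\[
P(\theta)\preceq\sum_{j\ge0}(F^j)^\top(Q+K'^\top RK')F^j\preceq P(\theta')+C|\theta-\theta'|I_n ,
\]
since the same series with $F'$ equals $P(\theta')$. By symmetry, $P$ satisfies a uniform Lipschitz bound for close pairs, and so does $K$. Boundedness covers the other pairs.

(ii) Let $|y|=1$ and $X=y^\top(x+w_t)$. Then $\E X^2\ge(y^\top x)^2+\lambda_{\min}(\mathbf W)$ and $\E X^4\le C(\E X^2)^2$. Apply the Paley--Zygmund inequality to $X^2$.
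\end{proof}

\subsection{Splitting a Gaussian law}

\begin{lem}\label{lem:split}
Let $X\in\R^N$ satisfy $\E e^{y^\top X}\le e^{\kappa|y|^2/2}$ for all $y$, and let $G\sim\mathcal N(0,I_N)$ be independent of $X$. Suppose that $\varepsilon\le2$ and $\varepsilon'=\varepsilon-2\kappa\ge1$. Then there are $p\in[0,\min\{1,N\kappa\}]$ and a probability law $\nu$ such that
\[
\mathcal N(0,\varepsilon I_N)=(1-p)\,\mathrm{Law}\big(X+\sqrt{\varepsilon'}\,G\big)+p\,\nu .
\]
\end{lem}

\begin{proof}
The density of $X+\sqrt{\varepsilon'}G$ at $y$ is at most
\[
(2\pi\varepsilon')^{-N/2}e^{-|y|^2/(2\varepsilon')}\,\E e^{y^\top X/\varepsilon'}\le(2\pi\varepsilon')^{-N/2}e^{-|y|^2/(2\varepsilon)},
\]
because $1/\varepsilon'-1/\varepsilon=2\kappa/(\varepsilon\varepsilon')\ge\kappa/\varepsilon'^2$. The right side is $(\varepsilon/\varepsilon')^{N/2}$ times the density of $\mathcal N(0,\varepsilon I_N)$. Take $p=1-(\varepsilon'/\varepsilon)^{N/2}\le\frac N2\log(\varepsilon/\varepsilon')\le N\kappa$, and let $p\nu$ be the nonnegative remainder.
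\end{proof}

\begin{thebibliography}{99}\small

\bibitem{feldbaum} A.~A. Feldbaum, ``Dual control theory I,'' \emph{Automation and Remote Control}, vol.~21, no.~9, 1961.

\bibitem{wittenmark} B.~Wittenmark, ``Adaptive dual control methods: An overview,'' in \emph{IFAC Symposium on Adaptive Systems in Control and Signal Processing}, 1995.

\bibitem{thompson} W.~R. Thompson, ``On the likelihood that one unknown probability exceeds another in view of the evidence of two samples,'' \emph{Biometrika}, vol.~25, 1933.

\bibitem{mania} H.~Mania, S.~Tu, and B.~Recht, ``Certainty equivalence is efficient for linear quadratic control,'' in \emph{NeurIPS}, 2019.

\bibitem{simchowitz} M.~Simchowitz and D.~J. Foster, ``Naive exploration is optimal for online LQR,'' in \emph{ICML}, 2020.

\bibitem{jedra} Y.~Jedra and A.~Proutiere, ``Minimal expected regret in linear quadratic control,'' in \emph{AISTATS}, 2022.

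\bibitem{wang} F.~Wang and L.~Janson, ``Rate-matching the regret lower-bound in the linear quadratic regulator with unknown dynamics,'' arXiv:2202.05799, 2022.

\bibitem{ziemann} I.~Ziemann and H.~Sandberg, ``Regret lower bounds for learning linear quadratic Gaussian systems,'' \emph{IEEE Transactions on Automatic Control}, vol.~70, no.~1, 2025.

\bibitem{cassel} A.~Cassel, A.~Cohen, and T.~Koren, ``Logarithmic regret for learning linear quadratic regulators efficiently,'' in \emph{ICML}, 2020.

\bibitem{faradonbeh} M.~K.~S. Faradonbeh, A.~Tewari, and G.~Michailidis, ``On adaptive linear--quadratic regulators,'' \emph{Automatica}, vol.~117, 2020.

\bibitem{vignola} L.~Vignola, M.~Zeilinger, and B.~D. Lee, ``Polylogarithmic regret via certainty equivalence in degenerate LQR,'' arXiv:2611.21927, 2026.

\bibitem{liu} Z.~Liu, ``Controller identifiability: The boundary between logarithmic and square-root local minimax regret in structured adaptive LQR,'' arXiv:2609.37063, 2026.

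\bibitem{abbasi} Y.~Abbasi-Yadkori and C.~Szepesv\'ari, ``Regret bounds for the adaptive control of linear quadratic systems,'' in \emph{COLT}, 2011.

\bibitem{cohen} A.~Cohen, T.~Koren, and Y.~Mansour, ``Learning linear-quadratic regulators efficiently with only $\sqrt T$ regret,'' in \emph{ICML}, 2019.

\bibitem{bartos} M.~Bartos, B.~D. Lee, L.~Treven, A.~Krause, F.~D\"orfler, and M.~N. Zeilinger, ``Optimistic online LQR via intrinsic rewards,'' arXiv:2603.28938, 2026.

\bibitem{ouyang} Y.~Ouyang, M.~Gagrani, and R.~Jain, ``Learning-based control of unknown linear systems with Thompson sampling,'' arXiv:1709.04047, 2017.

\bibitem{abeille} M.~Abeille and A.~Lazaric, ``Improved regret bounds for Thompson sampling in linear quadratic control problems,'' in \emph{ICML}, 2018.

\bibitem{kargin} T.~Kargin, S.~Lale, K.~Azizzadenesheli, A.~Anandkumar, and B.~Hassibi, ``Thompson sampling achieves $\tilde O(\sqrt T)$ regret in linear quadratic control,'' in \emph{COLT}, 2022.

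\bibitem{guha} S.~Guha and K.~Munagala, ``Stochastic regret minimization via Thompson sampling,'' in \emph{COLT}, 2014.

\bibitem{kim} Y.~Kim, G.~Kim, J.~Park, and I.~Yang, ``Approximate Thompson sampling for learning linear quadratic regulators with $O(\sqrt T)$ regret,'' arXiv:2405.19380, 2024.

\bibitem{blackwell} D.~Blackwell, ``Equivalent comparisons of experiments,'' \emph{Annals of Mathematical Statistics}, vol.~24, 1953.

\bibitem{deshpande} Y.~Deshpande, L.~Mackey, V.~Syrgkanis, and M.~Taddy, ``Accurate inference for adaptive linear models,'' in \emph{ICML}, 2018.

\bibitem{fu} M.~Fu and B.~R. Barmish, ``Adaptive stabilization of linear systems via switching control,'' \emph{IEEE Transactions on Automatic Control}, vol.~31, 1986.

\bibitem{bertsekas} D.~P. Bertsekas, \emph{Dynamic Programming and Optimal Control}. Athena Scientific.

\bibitem{karlin} A.~R. Karlin, M.~S. Manasse, L.~Rudolph, and D.~D. Sleator, ``Competitive snoopy caching,'' \emph{Algorithmica}, vol.~3, 1988.

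\bibitem{dalalyan} A.~S. Dalalyan, ``Theoretical guarantees for approximate sampling from smooth and log-concave densities,'' \emph{Journal of the Royal Statistical Society, Series B}, vol.~79, 2017.

\bibitem{russo} D.~Russo and B.~Van~Roy, ``Learning to optimize via information-directed sampling,'' \emph{Operations Research}, vol.~66, 2018.

\bibitem{tsybakov} A.~B. Tsybakov, \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\end{thebibliography}

\end{document}
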